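# Junction Tree Size of Multi-Valued NIN-AND Tree Models and the Gain from Binarization

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiplicative Factorization (MF) allows a Bayesian Network (BN) with multi-valued Non-Impeding Noisy-AND Tree (NAT) models to be compiled into a Junction Tree (JT). We study how small the JT can be as the number $\eta$ of active values per variable grows, for a fixed structure and almost all parameter values. Each family may be factorized in any exact way. Let $t$ be the treewidth of the unmoralized skeleton. We show that the optimal size is $\Theta(\eta^{t+1})$, whatever the NAT topologies. MFs that join adjacent gates through one variable can need an arbitrarily large exponent even when $t=2$.

We then allow variables to be binarized, provided that the bits of each variable meet in some cluster. We show that this lowers the exponent by at most one. For every $t\ge 8$, the exponent falls to $t$ on some structures and stays at $t+1$ on others. For the three-node loop it lies between $5\omega/(\omega+3)$ and $\omega$, the exponent of matrix multiplication. Hence it equals 2 if and only if $\omega=2$.

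## 1 Introduction

A NAT model (Xiang 2012) specifies the Conditional Probability Table (CPT) of an effect with $n$ causes by a number of parameters linear in $n$. MF (Takikawa and D'Ambrosio 1999; Díez and Galán 2003; Savicky and Vomlel 2007) carries such savings over to inference by writing the CPT as a marginal of a product of small potentials. Xiang and Jin (2016; 2017) developed an MF for multi-valued NAT models and compiled it into a JT for lazy propagation (Madsen and Jensen 1999). Their 2016 MF takes $O(n\eta(6\eta+3^\eta))$ space. De-causalization (Xiang and Loker 2018) replaces each gate by a BN segment of size polynomial in $\eta$. Both methods work gate by gate.

Xiang and Jin (2016) also remark that binarizing the variables (Antonucci et al. 2006) and applying the MF of binary NAT models is less space efficient than their method. These comparisons are between particular constructions. They leave open how small a JT can be over all MFs, and whether binarization helps when the MF is chosen freely.

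Table 1 summarizes our answers. In particular, binarization with a suitable MF can beat every MF of the original variables by a factor $\eta^{1-o(1)}$, and for almost all parameters it never gains more than $O(\eta)$.

Table 1: Least JT size for a fixed structure of skeleton treewidth $t$. Upper bounds hold for all parameter values, and lower bounds for almost all. Under binarization, the bits of each variable must meet in a cluster.

| binarized | structure | least JT size |
|---|---|---|
| no | any | $\Theta(\eta^{t+1})$ |
| yes | any | at least $\eta^t$ |
| yes | block graph, $t\ge 8$ | $\eta^{t+o(1)}$ |
| yes | a two-layer example for each $t\ge2$ | $\Theta(\eta^{t+1})$ |
| yes | three-node loop | between $\eta^{5\omega/(\omega+3)-o(1)}$ and $\eta^{\omega+o(1)}$ |

The closest work outside BNs is by Austrin, Kaski, and Kubjas (2019). They express fast matrix multiplication by tensor networks, and we use their construction in Sec. 7. They also prove lower bounds in terms of branchwidth, in a model where each input table enters the network unchanged. In an MF, potentials may be arbitrary functions of the parameters, so those bounds do not apply.

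Secs. 2 and 3 fix the model and the problem. Sec. 4 gives a new MF, and Sec. 5 proves that its exponent is optimal. Sec. 6 bounds gate-by-gate methods. Secs. 7 to 9 treat binarization.

## 2 Background

Every BN variable has domain $\{0,\dots,\eta\}$, where 0 is *inactive* and the other values are *active*. Write $q=\eta+1$.

A NAT for an effect $e$ is a tree of *direct* and *dual* gates in which adjacent gates have different types. Each cause $c_i$ feeds one gate. Each gate feeds another, except for the *leaf gate* $o$. The parameters are the single-causal probabilities $p_i(j,c_i)=P(e\ge j\leftarrow c_i)$ for active $j$ and $c_i$.

Let $\pi_i(j,0)=1$. For active $c_i$, let $\pi_i(j,c_i)$ be $p_i(j,c_i)$ if $c_i$ feeds a direct gate, and $1-p_i(j,c_i)$ otherwise. Let $Z_x$ be 1 if all causes upstream of gate $x$ are inactive, and 0 otherwise. For $1\le j\le\eta$, the CPT is given by

$$A_x=\prod_{c_i\text{ feeds }x}\pi_i(j,c_i)\prod_{\text{gate }y\text{ feeds }x}(1+Z_y-A_y),\tag{1}$$

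$$P(e\ge j\mid c_1,\dots,c_n)=\begin{cases}A_o-Z_o&\text{if }o\text{ is direct},\\1-A_o&\text{if }o\text{ is dual}.\end{cases}\tag{2}$$

Thus $A_x$ is the probability of the output event of $x$ when $Z_x=0$, and is 1 otherwise.

The *structure* of a NAT-modeled BN (NATBN) is a DAG over a set $V$ of variables, with a NAT for each multi-parent variable. Roots have arbitrary priors and single-parent variables have arbitrary CPTs. For each $\eta$, *almost all* parameter values means all outside a set of Lebesgue measure zero.

The *skeleton* is the DAG with directions dropped. A *tree decomposition* of a graph assigns to each vertex a nonempty subtree of a fixed tree, so that adjacent vertices receive intersecting subtrees. The *bag* of a tree node is the set of vertices whose subtrees contain it. The *treewidth* is the least possible maximum bag size, minus one. Throughout, $t$ is the treewidth of the skeleton.

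## 3 Technical Issues

An *MF of a family* is any finite set of real potentials, over the family and finite auxiliary variables private to it, whose Marginalized Potential Product (MPP) equals the CPT. The MPP is the product of the potentials with the auxiliary variables summed out. We write $\mathrm{aux}(v)$ for the auxiliary variables of the family of $v$. An MF of a NATBN consists of one MF for each family, including roots and single-parent families.

A *JT of an MF* is a tree of clusters in which the clusters containing any one variable form a nonempty subtree, and each potential is assigned to a cluster containing its variables. We identify each edge with its *separator*, the intersection of its two clusters. For a set $X$ of variables, $\|X\|$ is its number of joint states. The *size* of a JT is
$$\sum_X(1+\deg X)\,\|X\|,$$
which charges a cluster once for itself and once per neighbor. Our upper bounds are on size. Our lower bounds, except Theorem 7, are on the largest cluster, and so also apply to the total state space. Hidden constants may depend on the structure but not on $\eta$.

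Three issues arise. First, a variable passed between two gates generally needs $q$ values, so a cluster that cuts a NAT many times is large. Second, after binarization the bits of a variable can leave a JT path one at a time, and a lower bound must account for variables that are partly present. Third, potentials may result from arbitrary preprocessing, so a small JT is not itself a fast algorithm in the parameters.

We use the following standard observation.

**Lemma 1** *Take some potentials that fit into clusters of a JT, multiply them, fix some variables, and sum out others. Suppose that the remaining variables form two groups, lying outside a separator $S$ and on opposite sides of it. Then the result, as a matrix indexed by the two groups, has rank at most $\|S'\|$, where $S'$ is the set of summed variables in $S$.*

*Proof.* Once $S'$ is also fixed, potentials on the two sides share no free variable. Each state of $S'$ therefore contributes a matrix of rank at most one. ∎

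## 4 MF with Auxiliary Domains Independent of η

We use one ternary variable $d_x$ per gate and one binary variable $\sigma$ per NAT. The values of $d_x$ play the same roles as in the direct gate MF of Xiang and Jin (2016). The CPT is recovered as a difference of cumulative probabilities, as in Díez and Galán (2003). The change is that all gates share the threshold $j=e+\sigma$, which they read from the effect itself.

Table 2 gives the potentials. Brackets denote indicators, and we set $\pi_i(0,\cdot)=\pi_i(q,\cdot)=1$.

Table 2: Potentials of gate $x$, with $j=e+\sigma$. The last four rows apply to the leaf gate only and are multiplied by $(-1)^\sigma$.

| potential | $d_x=0$ | $d_x=1$ | $d_x=2$ |
|---|---|---|---|
| $f(d_x,c_i,e,\sigma)$, $c_i$ feeds $x$ | $\pi_i(j,c_i)$ | 1 | $[c_i=0]$ |
| $f(d_x,d_y)$, $y$ feeds $x$ | $1-2[d_y=0]$ | $[d_y=1]$ | $[d_y=2]$ |
| $f(d_x,e,\sigma)$, $j=0$ | 0 | 1 | 0 |
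| $f(d_x,e,\sigma)$, $1\le j\le\eta$, direct | 1 | 0 | −1 |
| $f(d_x,e,\sigma)$, $1\le j\le\eta$, dual | −1 | 1 | 0 |
| $f(d_x,e,\sigma)$, $j=q$ | 0 | 0 | 0 |

**Theorem 1** *Table 2 defines an MF with $O(nq^2)$ entries. If each NAT of a NATBN has at most $g$ gates, the resulting MF has a JT of size at most $3|V|(2\cdot3^gq)^{t+1}$.*

*Proof.* Fix $e$ and $\sigma$. Multiply the potentials in the first two rows for $x$ and all gates upstream of it, and sum out the upstream gate variables. By induction and (1), the result takes values $A_x,1,Z_x$ at $d_x=0,1,2$. By (2), the last potential turns these values at $o$ into $(-1)^\sigma$ times the probability that the effect is at least $e+\sigma$. Summing over $\sigma$ gives the CPT. The number of entries follows from the table.

Call $\{v\}\cup\mathrm{aux}(v)$ the *bundle* of $v$. It has at most $2\cdot3^gq$ states. Leave priors and single-parent CPTs unfactorized. Then each potential involves only the bundle of one variable and at most one of its parents.

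Take a tree decomposition of the skeleton with at most $|V|$ bags, each of size at most $t+1$. Replacing every variable by its bundle gives a JT, and $\sum_X(1+\deg X)\le3|V|$. ∎

## 5 Lower Bound for MFs of NAT-Modeled BNs

The *link matrix* of an arc $u\to v$ is the $q\times q$ matrix $P(v\mid u,\text{ other parents inactive})$. It is the identity for some parameter values, so its determinant is a nonzero polynomial. Hence all link matrices are nonsingular for almost all parameter values.

**Theorem 2** *If all link matrices of a NATBN are nonsingular, then every JT of every MF has a cluster with at least $q^{t+1}$ states.*

*Proof.* Let $T_v$ be the subtree of clusters containing $v$. Extend it to $T_v^+$ by adding, for each parent $u$, the shortest path from $T_v$ to $T_u$. The subtrees $T_v^+$ form a tree decomposition of the skeleton, so some cluster lies in $t+1$ of them. Bundles are disjoint. It therefore suffices to show that each $X\in T_v^+$ meets the bundle of $v$ in a set with at least $q$ states.

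This is clear if $v\in X$. Otherwise $X$ lies on the path to some $T_u$ disjoint from $T_v$. A separator $S$ of this path incident to $X$ contains neither $u$ nor $v$, and separates them. Fix the other parents of $v$ to be inactive. Lemma 1, applied to the link matrix, gives $\|S\cap\mathrm{aux}(v)\|\ge q$. ∎

**Corollary 1** *For every structure and almost all parameter values, the least JT size over all MFs is $\Theta(\eta^{t+1})$.*

## 6 Lower Bound for Gatewise MFs

Call an MF *gatewise* if it has the following form. Each gate has one output variable. For the leaf gate this is the effect, and for any other gate it is an *internal* variable of arbitrary domain size. Each potential of a NAT belongs to one gate. It involves only the output of that gate, auxiliary variables private to that gate, and its *inputs*, namely the causes and internal variables feeding it.

The MF of Xiang and Jin (2016) and de-causalization are gatewise. We regard a family with at most one parent as a single gate. The *gate graph* joins the output of each gate to each of its inputs.

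**Theorem 3** *Let the gate graph have treewidth $t^*$, and let all link matrices be nonsingular. Then every JT of every gatewise MF has a cluster with at least $q^{(t^*+1)/2}$ states.*

*Proof.* For a gate with output $b$, let $N_b$ consist of $b$, the private variables of the gate, and its internal inputs. Each variable belongs to at most two of these sets.

Let $u$ be an input of the gate. Choose a cause $c$ of this NAT that is equal to or upstream of $u$, and fix its other causes to be inactive. For each other internal input, summing out everything upstream leaves a potential on that input alone. Multiply these potentials with those of the gate, and marginalize to a matrix $M(u,b)$.

The link matrix of $c$ is a matrix product with $M$ as one factor, so $M$ has rank at least $q$. Hence $b$ has at least $q$ values. By Lemma 1, every separator $S$ that separates $u$ from $b$ and contains neither has $\|S\cap N_b\|\ge q$.

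Now repeat the proof of Theorem 2 on the gate graph. Some cluster $X$ has $\|X\cap N_b\|\ge q$ for $t^*+1$ choices of $b$. Therefore $\|X\|^2\ge q^{t^*+1}$. ∎

For example, arrange $r^2$ root causes in a square, where $r\ge2$, and give them two common effects. The first NAT has one dual gate per row and the second has one per column. Each has a direct leaf gate. The skeleton is $K_{2,r^2}$, so $t=2$ and Theorem 1 gives size $O(\eta^3)$. The gate graph contains a subdivision of $K_{r,r}$, so $t^*\ge r$. For almost all parameter values, every gatewise MF thus needs size at least $q^{(r+1)/2}$.

## 7 MF of Binarized NAT-Modeled BNs

A *binarization* encodes the values of each variable $v$ injectively as states of a set $\mathrm{bit}(v)$ of binary variables. We call these states *codewords*. A *binarized MF* has potentials over the bits of each family and its auxiliary variables. When the parents are codewords, the MPP must equal the CPT if the child is a codeword, and 0 if it is not.

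We require each JT of a binarized MF to have, for each $v$, a *home* cluster $H_v$ containing $\mathrm{bit}(v)$. The posterior of $v$ is read from this cluster. With a shortest encoding, Theorem 1 still gives size $O(\eta^{t+1})$.

Let $\langle a,b,c\rangle$ be the trilinear form $\sum_{j,x,y}\alpha_{jx}\mu_{xy}\beta_{jy}$ of matrix multiplication, where $j,x,y$ take $a,b,c$ values. The *rank* of a trilinear form is the least number of products of three real linear forms, one in each argument, that sum to it. The rank of $\langle a,b,c\rangle$ is symmetric in $a,b,c$ and is at least the product of any two of them.

For $t\ge2$, let $\omega_t$ be the infimum of the $\tau$ for which $\langle p,p^{\lfloor t/2\rfloor},p^{\lceil t/2\rceil}\rangle$ has rank $O(p^\tau)$. Then $\omega_2=\omega<2.81$ (Strassen 1969). A recent preprint gives $\omega\le9/4$ (OpenAI 2026), though we do not rely on it. Splitting into square blocks shows that
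$$t\le\omega_t\le t-2+\omega<t+1.$$
Coppersmith (1997) proved that $\langle N,\lfloor N^{0.29}\rfloor,N\rangle$ has rank $N^{2+o(1)}$. Taking $N=p^{\lfloor t/2\rfloor}$, and using $p$ copies when $t$ is odd, gives $\omega_t=t$ for $t\ge8$.

A *block graph* is a graph whose blocks (biconnected components) are complete. Complete graphs are examples. So are the sparse graphs obtained from a tree by adding links that close link-disjoint triangles with tree links.

**Theorem 4** *Let the skeleton be a block graph of treewidth $t\ge2$, and let $\varepsilon>0$ be fixed. For all parameter values, some binarized MF has a JT of size $O(\eta^{\omega_t+\varepsilon})$.*

*Proof.* Fix a power of two $p$ for which the form defining $\omega_t$ has rank $R\le p^{\omega_t+\varepsilon/2}$. Comparing coefficients, there are arrays $U_1,U_2,U_3$ with
$$[j=j'][x=x'][y=y']=\sum_{r=1}^R U_1(r,j',x')\,U_2(r,x,y)\,U_3(r,j,y').\tag{3}$$
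Write each variable with $k=\lceil\log_pq\rceil$ digits in base $p$, and each digit in bits. Start from the MF of Theorem 1, extended by zero outside codewords. Each bundle, now with bits in place of $v$, has $O(q)$ states.

A block with at most $t$ variables receives one cluster containing their bundles. It has $O(q^t)$ states.

In a block with $t+1$ variables, let $e$ be the last in topological order. The other $t$ are parents of $e$. Divide them into groups $x$ and $y$ of sizes $\lfloor t/2\rfloor$ and $\lceil t/2\rceil$. Let $e_l,x_l,y_l$ collect the $l$th digits, and let $z$ denote the variables of Table 2 in $\mathrm{aux}(e)$. The product of the $t$ potentials that join these parents to $e$ has the form $a(z,e,x)\,b(z,e,y)$.

Add auxiliary variables $r_1,\dots,r_k$ and $y'_1,\dots,y'_k$ to the family of $e$, and define
$$\hat a(z,r)=\sum_{j',x'}a(z,j',x')\prod_{l=1}^kU_1(r_l,j'_l,x'_l).$$
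Applying (3) at each digit gives
$$a(z,e,x)\,b(z,e,y)=\sum_{r,y'}\hat a(z,r)\,b(z,e,y')\prod_{l=1}^kU_2(r_l,x_l,y_l)\,U_3(r_l,e_l,y'_l).$$
Replace the $t$ potentials by the factors on the right. The MPP is unchanged.

This block receives a path of clusters $X_0,\dots,X_{2k}$. Cluster $X_0$ contains the bundles of the $t$ parents. For $1\le l\le k$,
$$X_l=\{z,\ r_1,\dots,r_l,\ x_l,\dots,x_k,\ y_l,\dots,y_k\},$$
$$X_{k+l}=\{z,\ e_1,\dots,e_l,\ y'_1,\dots,y'_l,\ r_l,\dots,r_k\}.$$
Assign the $l$th copies of $U_2$ and $U_3$ to $X_l$ and $X_{k+l}$. Assign $\hat a$ to $X_k$ and $b$ to $X_{2k}$. Potentials for the other arcs of the block fit in $X_0$.

Each pair $(x_l,y_l)$ or $(e_l,y'_l)$ has at most $R$ states. So every cluster on the path has $O(R^k)=O(q^{\omega_t+\varepsilon/2})$ states.

Finally, make the original bundle of each variable its home, and assign the remaining potentials there. In each block containing the variable, join the home to the single cluster of the block, to $X_0$, or to $X_{2k}$, according to its role. Blocks and their vertices form a forest, so this gives a JT once components are joined by empty separators. It has $O(\log q)$ clusters, and the bound follows. ∎

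By Corollary 1, for almost all parameter values, binarization is polynomially better than every unbinarized MF on each of these structures.

## 8 Limits of Binarization

The proof of Theorem 2 fails for binarized MFs, since a separator may contain some bits of a parent and some bits of its child. We first need the ranks of submatrices of a CPT.

**Lemma 2** *For almost all parameter values, the following holds in every family. Let $I$ be a nonempty set of parents, let $W_i$ be a nonempty set of active values for each $i\in I$, and let $K$ be a set of active values of the child. With the other parents inactive, the CPT restricted to $K\times\prod_iW_i$ has rank $\min(|K|,\prod_i|W_i|)$.*

*Proof.* There are finitely many choices. For each, it suffices to show that some minor of the stated order is a nonzero polynomial, so we may assign arbitrary real values to the parameters. For a single-parent CPT the entries concerned are free parameters, and the claim is clear.

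In a NAT with exactly the causes in $I$ active, $P(e\ge j\mid c)=\phi((p_i(j,c_i))_{i\in I})$ for a polynomial $\phi$ independent of $j$. Induction on (1) shows that $\phi$ is multilinear, that its monomial of degree $|I|$ has coefficient $\pm1$, and that $\phi(0)=0$.

For a tuple $p$ of vectors $p_i\in\mathbb R^{W_i}$, let $\Phi(p)$ be the vector of values of $\phi$ over $\prod_iW_i$. The leading coefficient of $\Phi(\lambda p)$ in $\lambda$ is $\pm\bigotimes_ip_i$. Hence the image of $\Phi$ spans the whole space. It also contains 0, so it lies in no proper affine subspace.

Row $j$ of the matrix is $\Phi(p(j))-\Phi(p(j+1))$, where $p(j)$ collects the parameters at threshold $j$ and $p(\eta+1)=0$. Choose $p(\eta),\dots,p(1)$ in this order. Whenever $j\in K$ and the rows already chosen do not span the space, $p(j)$ can be chosen to put row $j$ outside their span. ∎

Assume the conclusion of Lemma 2, and fix a binarized MF and a JT with homes. For a set $X$ of variables, let $m_X(v)$ be the largest number of active values of $v$ whose codewords agree on the bits in $X$. This number cannot increase when bits are added to $X$, and it equals 1 at $H_v$. By the pigeonhole principle,
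$$m_X(v)\,\|X\cap\mathrm{bit}(v)\|\ge\eta.\tag{4}$$

For a separator $S$, let $I_S(v)$ be the set of parents of $v$ whose homes are separated from $H_v$ by $S$. Define the *label*
$$L_v(S)=\begin{cases}\{v\}&\text{if }I_S(v)\ne\emptyset\text{ and }m_S(v)\le\prod_{u\in I_S(v)}m_S(u),\\ I_S(v)&\text{otherwise.}\end{cases}$$
The next lemma says that the auxiliary variables of $v$ make up for the missing bits of the variables in its label.

**Lemma 3**

*(a) $\prod_{u\in L_v(S)}m_S(u)\le\|S\cap\mathrm{aux}(v)\|$.*

*(b) If a separator $S'$ lies between $H_v$ and $S$, then $I_S(v)\subseteq I_{S'}(v)$, and $L_v(S)=\{v\}$ implies $L_v(S')=\{v\}$.*

*Proof.* (a) This is trivial if $I_S(v)$ is empty. Otherwise, restrict $v$ and each $u\in I_S(v)$ to a largest set of active values agreeing on $S$, and make the other parents inactive. All bits of the family in $S$ are now fixed. The remaining bits of $v$ lie on the side of $H_v$, and those of $I_S(v)$ lie on the other side. Lemmas 1 and 2 give
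$$\|S\cap\mathrm{aux}(v)\|\ge\min\Big(m_S(v),\prod_{u\in I_S(v)}m_S(u)\Big).$$

(b) The inclusion is immediate. Every bit of $v$ in $S$ is in $S'$, so $m_{S'}(v)\le m_S(v)$. For $u\in I_S(v)$, the separator $S$ lies between $S'$ and $H_u$, so $m_S(u)\le m_{S'}(u)$. The inequality defining the label therefore passes from $S$ to $S'$. ∎

We now change labels one at a time, much as searchers are moved in mixed graph searching (Bienstock and Seymour 1991). Put $L_v(H_v)=\{v\}$. For any other cluster $X$, let $L_v(X)$ be the label of its separator toward $H_v$.

Subdivide each edge $S$, with ends $X$ and $Y$, into a path. On the first half, change $L_v(X)$ to $L_v(S)$ for one $v$ at each step. On the second half, change $L_v(S)$ to $L_v(Y)$ in the same way. Every node $z$ of the subdivided tree now has labels $L_v(z)$. Define
$$B(z)=\bigcup_vL_v(z),\qquad T'_u=\{z:u\in B(z)\},\qquad \kappa=\max_z|B(z)|.$$

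**Lemma 4**

*(a) Some cluster has at least $\eta^\kappa$ states.*

*(b) If $u\to v$ is an arc and $z$ is on the path from $H_v$ to $H_u$, then $L_v(z)=\{v\}$ or $u\in L_v(z)$.*

*(c) Each $T'_u$ is a subtree containing $H_u$.*

*(d) If $z$ and $z'$ are adjacent, then $|B(z)\cup B(z')|\le\kappa+1$.*

*Proof.* (a) Let $z$ be a cluster $X$ or lie on a half edge at $X$. Each $L_v(z)$ is either the label of a separator contained in $X$, or is $\{v\}$ with $X=H_v$. In both cases $\prod_{u\in L_v(z)}m_X(u)\le\|X\cap\mathrm{aux}(v)\|$, by Lemma 3(a) or because $m_{H_v}(v)=1$. By (4),
$$\eta^{|B(z)|}\le\prod_{u\in B(z)}\|X\cap\mathrm{bit}(u)\|\ \prod_v\|X\cap\mathrm{aux}(v)\|\le\|X\|.$$

(b) Every separator $S$ on this path has $u\in I_S(v)$.

(c) By Lemma 3(b), along any path leading away from $H_v$, the label of $v$ is first $\{v\}$ and thereafter a nonincreasing set of parents of $v$. So the nodes with $u\in L_u(z)$ form a subtree containing $H_u$.

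Suppose instead that $u\in L_v(z)$ for a child $v$. This label was copied from a separator $S$ with $u\in L_v(S)=I_S(v)$, and $S$ lies between $H_v$ and $H_u$. The nodes that copy their label for $v$ from $S$ are connected, and include the end of $S$ farther from $H_v$. From that end to $H_u$, the label of $v$ is never $\{v\}$, so it contains $u$ by (b).

(d) The two nodes differ in the label of at most one variable $v$. Let $z$ be the one nearer to $H_v$. Either $L_v(z)=\{v\}$, and the union is contained in $B(z')\cup\{v\}$, or $L_v(z')\subseteq L_v(z)$, and the union is $B(z)$. ∎

**Theorem 5** *For every structure and almost all parameter values, every JT with homes of every binarized MF has a cluster with at least $\eta^t$ states.*

*Proof.* Between adjacent nodes $z,z'$, insert a node with bag $B(z)\cup B(z')$. By Lemma 4(c), the bags containing any one variable still form a subtree. For an arc $u\to v$, Lemma 4(b) shows that $T'_u$ and $T'_v$ intersect or are adjacent, so some bag contains both variables. We have a tree decomposition of the skeleton with bags of size at most $\kappa+1$. Hence $\kappa\ge t$, and Lemma 4(a) applies. ∎

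Theorems 4 and 5 give the optimal size $\eta^{t+o(1)}$ for block graphs with $t\ge8$. On other structures binarization gains only a constant factor.

**Theorem 6** *For $t\ge2$, take $t+1$ roots and give each pair of them $t+2$ children whose parents are exactly that pair. The skeleton has treewidth $t$. For almost all parameter values, every JT with homes of every binarized MF has a cluster with at least $\eta^{t+1}$ states.*

*Proof.* The skeleton has a $K_{t+1}$ minor. One bag for all roots and one bag for each child's family form a tree decomposition. So the treewidth is $t$.

Suppose that $\kappa\le t$. Take roots $u,u'$ and a node $z$ on the path from $H_u$ to $H_{u'}$. For each common child $v$, the node $z$ lies on the path from $H_v$ to one of these two homes. By Lemma 4(b), $L_v(z)$ is $\{v\}$ or contains $u$ or $u'$. At most $t$ children have the first kind of label, so at least two have the second kind.

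A step changes at most one label. Hence each edge of the path lies within $T'_u$ or within $T'_{u'}$. The path starts in the first subtree and ends in the second, so they intersect.

Pairwise intersecting subtrees of a tree have a common node. Its bag contains all $t+1$ roots, a contradiction. Thus $\kappa\ge t+1$, and Lemma 4(a) applies. ∎

## 9 The Three-Node Loop

The smallest multiply connected NATBN has arcs $c_1\to c_2$, $c_1\to e$ and $c_2\to e$, with one gate for $e$. For almost all parameter values, its optimal size is $\Theta(\eta^3)$ without binarization and $O(\eta^{\omega+\varepsilon})$ with it.

To bound further improvement, we extract a matrix multiplication algorithm from a JT. We use the following case of the asymptotic sum inequality (Schönhage 1981). If the direct sum of $h$ copies of $\langle a,b,c\rangle$ has rank at most $R$, where $R>h$, then $h(abc)^{\omega/3}\le R$.

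**Theorem 7** *Let $\eta\ge2$, and let the gate of the three-node loop be direct or dual. For almost all parameter values, every JT with homes of every binarized MF has size at least*
$$\frac{\eta^{5\omega/(\omega+3)}}{18\log_2\eta+6}.$$

*Proof.* A *layout* consists of the encodings, the auxiliary variables with their domain sizes, and the JT with its homes. There are countably many layouts. So it suffices to bound the size $s$ of a layout that admits exact potentials on a parameter set of positive measure. By Theorem 5, $s\ge\eta^2$. We may assume $s\le\eta^3/2$, since otherwise the bound holds.

**[Smooth potentials]** Merge potentials so that each family has one table in each cluster, over those variables of the cluster that it may use. Let $\theta$ be the vector of all entries for the family of $e$. It has at most $s$ coordinates. Let $\xi$ be the corresponding vector for $c_2$.

For $1\le j\le\eta$, let $a_j,b_j\in\mathbb R^\eta$ list $\pi_1(j,\cdot)$ and $\pi_2(j,\cdot)$ on active values. Let $M$ be the $\eta\times\eta$ matrix of $P(c_2\mid c_1)$ on active values. These are independent coordinates of the parameter space.

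Exactness for $e$ is a system of polynomial equations in $(\theta,a,b)$. Its solution set is a finite union of smooth manifolds (Whitney 1957), and its projection to $(a,b)$ has positive measure. By Sard's theorem, the projection is a submersion at some point of one of these manifolds. Hence there is a smooth solution $\theta(a,b)$ on an open set. Likewise there is a smooth solution $\xi(M)$, with the other parameters of $c_2$ held fixed. All derivatives below are taken at one fixed point of these open sets.

**[Differentiation]** For $J\subseteq\{1,\dots,\eta\}$, let $w_J(e)=\sum_{j\in J}[e\ge j]$ if the gate is direct, and $w_J(e)=\sum_{j\in J}[e<j]$ if it is dual. For arbitrary $\theta$, multiply its MPP by $w_J(e)$, sum over the values of $e$, and restrict to active $c_1,c_2$. Call the resulting matrix $F_J(\theta)$. Let $G(\xi)$ be the MPP of $\xi$ on active values. Exactness gives
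$$F_J(\theta(a,b))=\sum_{j\in J}a_jb_j^\top,\qquad G(\xi(M))=M.$$
Differentiate the first identity in a direction $\alpha$ for $a$ and a direction $\beta$ for $b$. With subscripts on $\theta$ and $\xi$ denoting derivatives,
$$\sum_{j\in J}\alpha_j\beta_j^\top=F_J''[\theta_a\alpha,\theta_b\beta]+F_J'[\theta_{ab}(\alpha,\beta)].\tag{5}$$
Write a dot for the entrywise inner product of matrices, and define the trilinear form
$$Q_J(\alpha,\beta,\mu)=F_J''[\theta_a\alpha,\theta_b\beta]\cdot\mu.$$

We claim that $Q_J$ has rank at most $6s$. The polynomial $F_J(\theta)\cdot G(\xi)$ is computed by one inward pass in the JT. To do so, omit the MF of the prior, and enter $w_J$ and the restrictions to the relevant codewords at the homes. Each state of a cluster $X$ needs at most $1+\deg X$ multiplications of nonconstant quantities, for a total of at most $s$.

Since $G'[\xi_M\mu]=\mu$, the form $Q_J$ is the coefficient of $\epsilon_1\epsilon_2\epsilon_3$ when this computation is run on
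$$\theta+\epsilon_1\theta_a\alpha+\epsilon_2\theta_b\beta,\qquad\xi+\epsilon_3\xi_M\mu.$$
Expand every intermediate result, as in Strassen (1973). The coefficients of $\epsilon_1,\epsilon_2,\epsilon_3$ are linear forms in $\alpha,\beta,\mu$ respectively. For each pair $i<i'$, a multiplication introduces at most two new products of linear forms into the coefficient of $\epsilon_i\epsilon_{i'}$. So at most $6s$ such products occur in all. By induction, every coefficient of $\epsilon_1\epsilon_2\epsilon_3$ is a sum of these products, each multiplied by a linear form in the remaining argument. This proves the claim.

**[Removing the last term of (5)]** This term reflects the nonlinear preprocessing. Put $h=\lceil2s/\eta^2\rceil$ and $\ell=\lfloor\eta/h\rfloor$. Then $h\le\eta$ and $h\le3s/\eta^2$, so $\ell\ge\eta/(2h)\ge\eta^3/(6s)$. Choose disjoint sets $J_1,\dots,J_h$ of size $\ell$. Let $E$ be the space of $h$-tuples $\mu=(\mu_1,\dots,\mu_h)$ of $\eta\times\eta$ matrices. The form
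$$\mathcal T(\alpha,\beta,\mu)=\sum_{i=1}^h\sum_{j\in J_i}\alpha_j^\top\mu_i\beta_j$$
is the direct sum of $h$ copies of $\langle\ell,\eta,\eta\rangle$.

Let $K\subseteq E$ be the image of the linear map $\delta\mapsto(F'_{J_1}[\delta],\dots,F'_{J_h}[\delta])$. Then $\dim K\le s\le\frac12\dim E$. For $\mu\in K^\perp$, (5) gives $\mathcal T=\sum_iQ_{J_i}(\alpha,\beta,\mu_i)$. So the restriction of $\mathcal T$ to $\mu\in K^\perp$ has rank at most $6hs$.

**[Recovering the whole form]** Let $\Gamma$ be the finite orthogonal group on $E$ generated by permutations of the $h$ matrices and by signed permutations of the rows or columns of any one matrix. Each $\gamma\in\Gamma$ preserves $\mathcal T$ after a corresponding change of $\alpha$ and $\beta$. So the restriction of $\mathcal T$ to $(\gamma K)^\perp$ also has rank at most $6hs$.

Let $P_W$ denote orthogonal projection onto $W$. In the average of $P_{\gamma K}$ over $\Gamma$, sign changes cancel all off-diagonal entries and permutations equalize the diagonal entries. The average is therefore $\dim K/\dim E$ times the identity. For any subspace $W$,
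$$\dim(W\cap\gamma K)\le\operatorname{tr}(P_WP_{\gamma K}),$$
and the average of the right side is at most $\frac12\dim W$. So some $\gamma K$ meets $W$ in at most half its dimension.

As $\dim E\le\eta^3$, some $\rho\le3\log_2\eta+1$ translates of $K$ have zero intersection. Their orthogonal complements span $E$. Write the identity on $E$ as a sum of $\rho$ linear maps into these complements. It follows that $\mathcal T$ has rank at most $6hs\rho$.

The asymptotic sum inequality now gives
$$\Big(\frac{\eta^5}{6s}\Big)^{\omega/3}\le(\ell\eta^2)^{\omega/3}\le6s\rho.$$
Solving for $s$ yields $6s\ge\eta^{5\omega/(\omega+3)}/\rho$. ∎

Since $5\omega/(\omega+3)>2$ whenever $\omega>2$, Theorems 4 and 7 give the following.

**Corollary 2** *The three-node loop has binarized MFs whose JTs with homes have size $\eta^{2+o(1)}$, for almost all parameter values, if and only if $\omega=2$.*

## 10 Conclusion

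For a fixed structure and almost all parameter values, we have shown that the best MF of a NATBN yields a JT of size $\Theta(\eta^{t+1})$. The NAT topologies affect only the constant, although they can force an arbitrarily large exponent on gatewise MFs. Binarization with homes can lower the exponent by one and no more. Whether it does so on the three-node loop is equivalent to whether $\omega=2$.

The upper bounds are of interest for large $\eta$. The constant in Theorem 1 is exponential in $g(t+1)$, and Theorem 4 inherits the constants of fast matrix multiplication, so we claim no speedup for small domains. The lower bounds count all states of a cluster and assume that families are factorized separately. They do not cover sparse tables or savings that depend on the evidence. The exact exponent under binarization, which lies in $[t,t+1]$, remains open for general structures.
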